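# Graphic Matroid Intersection with Real Weights in $m^{3/2+o(1)}$ Expected Time

Claude

*Autonomous unpublished manuscript*

A randomized strongly polynomial algorithm is given for weighted intersection of two graphic matroids. It accepts arbitrary real weights, always returns an optimum solution, and runs in expected time $m^{3/2+o(1)}$ with unit-cost arithmetic (the graphs have $n$ vertices and $m$ edges). The previous strongly polynomial bound, due to Gabow and Xu, is $O(n(m+n\log n)\log n)$. The new bound is polynomially smaller whenever $m\le n^{2-c}$ for a constant $c>0$. On sparse graphs the exponent falls from $2$ to $3/2$. There is no improvement for $m\ge n^2$.

## 1. Introduction.

In weighted graphic matroid intersection, two graphs share a set of weighted edges, and we seek a heaviest set that is a spanning forest of both. The problem includes weighted bipartite matching and optimum arborescences, and it arises in the study of electrical networks. This paper lowers its strongly polynomial time bound.

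We begin from the three algorithms of Gabow and Xu [GX]. They take time

- $O(\sqrt n(m+n\log n))$ for maximum cardinality;
- $O(\sqrt n(m+n\log n)\log n\log(nN))$ for integral weights of magnitude at most $N$;
- $O(n(m+n\log n)\log n)$ for arbitrary weights.

Consider integral weights first. There has been much progress in oracle models [BMNT, EN, Tu], and minimum cost flow now takes almost linear time [CKL]. Fleischmann, Saranurak, Wang and Zhou [FSWZ] use flows to repeatedly resample a "guide tree", and so pack trees and arborescences at minimum cost in almost linear time. Their method carries over to graphic intersection with small integral weights. We derive the version we need in Section 3, and claim no novelty for it.

For real weights, fast algorithms are known for some related problems, such as negative-weight shortest paths [HLLZ] and packing a few arborescences [Z]. For graphic intersection we know of no published improvement on the third bound above. Our bound is $m^{3/2+o(1)}$ expected time (Theorem 5.1). For $m=O(n)$ it replaces $O(n^2\log^2n)$ by $n^{3/2+o(1)}$. The algorithm of [GX] remains preferable for $m\ge n^2$, and unlike ours it is deterministic and uses linear space.

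The difficulty is that real weights can involve about $m$ different scales, so we cannot spend linear time on each. We use three ideas.

1. The weights are rewritten so that only a few edges matter over a long range of scales.
2. If $k$ edges matter, that range is handled recursively in a relaxation with $O(k\sqrt m)$ edges.
3. The relaxation can give a wrong answer. When it does, we split the problem into independent pieces and repair the damage later. Each Hungarian search used for repair is charged to $\Omega(\sqrt m)$ edges on the smaller side of a split.

Several ingredients come from earlier work. Fixing variables from approximate duals is due to Tardos [T]. Working on a small compressed graph follows Orlin [O] and Eppstein [Ep]. Our relaxation is modelled on the trimming step of expander decomposition [SW]. The rewriting uses the low-congestion trees of Räcke [R] and Mądry [Ma].

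Section 2 treats approximate duals. Section 3 gives the Hungarian search and the algorithm for integral weights. Section 4 presents the recursion, and Section 5 completes the algorithm. We close this section with notation.

Throughout, $m$ is the original number of edges and is assumed large. Logarithms are to base two, and $\tilde O$ hides powers of $\log m$. "With high probability" means probability $1-m^{-c}$ for any desired constant $c$. Weights are only added, subtracted, compared, and multiplied by rationals of $\tilde O(1)$ bits. Each such operation takes unit time.

Let $M$ be a graphic matroid on $E$ with rank function $r$. For $y\in\mathbb R^E$ let $\rho(y)$ be the maximum weight of a base. Every base $B$ satisfies
$$\rho(y)-y(B)=\int_{-\infty}^{\infty}\big(r(\{y>t\})-|B\cap\{y>t\}|\big)\,dt, \tag{1}$$
and the integrand is a nonnegative integer. A *swap* replaces $B$ by a base $B-e+f$, and its *gain* is $y_f-y_e$. If no swap gains more than $\delta\ge0$, then $\rho(y)-y(B)\le m\delta$.

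The $y$-maximum bases form a graphic matroid $M[y]$, a *face* of $M$, which the greedy algorithm constructs. A *separator* is a set that all bases meet in the same number of elements. The minimal nonempty separators are the *blocks*. Separators persist in faces and minors, and each level set of $y$ is a separator of $M[y]$. See [S] for these facts.

We use the weight-splitting theorem [Fra] in its submodular flow form [EG]. Let $M_1,M_2$ be matroids on $E$, and let $l\le h$ be vectors with possibly infinite entries. Then
$$\min_{l\le q\le h}\big(\rho_1(u_1+q)+\rho_2(u_2-q)\big)=\max_{B_1,B_2}\big(u_1(B_1)+u_2(B_2)+l(B_1-B_2)-h(B_2-B_1)\big), \tag{2}$$
provided the maximum is finite. Here $B_i$ ranges over the bases of $M_i$. Integral data admit an integral minimizer.

## 2. Duals and faces.

This section defines the relaxed problems that occur in the recursion, and shows how an approximate dual simplifies them.

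An *instance* $I$ consists of graphic matroids $M_1,M_2$ on $E$, two sets $U^+,U^-\subseteq E$, and a set of *terminals* $K\subseteq U^+\cap U^-$. Weights $u$ are zero outside $K$. A *solution* is a pair of bases $B_1,B_2$ such that $B_2-B_1$ avoids $U^+$ and $B_1-B_2$ avoids $U^-$. Its weight is $u(B_1)$. The instance is *feasible* if it has a solution. It is *plain* if $K=E$, in which case solutions are common bases.

A *dual* is a vector that is positive only on $U^+$ and negative only on $U^-$. A *dual pair* consists of duals $a,b$ that agree outside $K$. Put
$$D(a,b)=\rho_1(a)+\rho_2(-b),\qquad D_u(q)=D(u+q,q).$$
For any solution and any dual $q$,
$$D_u(q)-u(B_1)=\big[\rho_1(u+q)-(u+q)(B_1)\big]+\big[\rho_2(-q)+q(B_2)\big]+\sum_{e\in B_1\oplus B_2}|q_e|. \tag{3}$$
All three terms are nonnegative. By (2), in a feasible instance the minimum of $D_u$ is the maximum weight of a solution. A dual is *$\varepsilon$-optimal* if it attains this minimum to within $\varepsilon$. In particular the zero dual is $\|u\|_1$-optimal. The gain of a swap *at $q$* refers to $u+q$ in $M_1$ and to $-q$ in $M_2$.

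The *size* of $I$ is $|U|$, where $U=U^+\cup U^-$. Duals vanish outside $U$. So the other edges affect $D$ only through the way they connect the ends of the edges in $U$. For computation we replace them, in each graph, by a forest on those ends with the same connections. This gives a representation with $O(|U|)$ edges and the same function $D$. In proofs we keep the full ground set.

For a dual pair $a,b$, the *face* $I[a,b]$ has matroids $M_1[a]$ and $M_2[-b]$, and has the support of $b$ added to both $U^+$ and $U^-$. Its size and terminals are those of $I$. Its solutions are the solutions of $I$ that make (3) vanish for weights $a-b$ and dual $b$. Its function $D$ is the directional derivative at $(a,b)$ of the function $D$ of $I$. Hence faces can be formed in the small representation.

Given $u$, a dual $q$ and a threshold $\tau$, consider the *values* $u_e+q_e$ and $q_e$, for all $e$, together with $0$. Sort them and cut the list at each gap longer than $\tau$. The pieces are the *clusters*. Choose a representative value in each cluster, taking $0$ for the cluster of $0$. Replacing values by representatives turns $u+q,q$ into a dual pair $a,b$ and changes each entry by at most $2m\tau$. Define
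$$I(q,\tau)=I[a,b].$$

**Lemma 2.1.**

(i) If $q$ is $\tau$-optimal, every optimum solution of $I$ is a solution of $I(q,\tau)$.

(ii) If $I(q,\tau)$ is feasible, $q$ is $8m^2\tau$-optimal.

(iii) Suppose each entry of $q$ changes by at most $\delta$, and the threshold is lowered to at most $\tau-2\delta$. Then the new clusters refine the old ones, and the new face matroids are faces of the old face matroids.

**Proof.** (i) For an optimum solution each term of (3) is at most $\tau$. Each nontrivial upper level set of $a$ equals $\{u+q>t\}$ on an interval of $t$ longer than $\tau$. So (1) shows that $B_1$ is $a$-maximum. Likewise $B_2$ is $(-b)$-maximum. For $e\in B_1\oplus B_2$ we have $|q_e|\le\tau$, so $b_e=0$.

(ii) A solution of the face has $D(a,b)=(a-b)(B_1)$. Restoring the original values changes each side by at most $4m^2\tau$.

(iii) Every cut of the old list is also a cut of the new list. ∎

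Suppose a dual pair $a,b$ has $a$ constant on each block of $M_1$, $b$ constant on each block of $M_2$, and $b$ supported on $U^+\cap U^-$. We then call $u'=u-a+b$ *equivalent* to $u$. The difference $D_u(q+b)-D_{u'}(q)$ is constant, so adding $b$ converts duals for $u'$ into equally good duals for $u$.

In the face $I(q,\tau)$, such a pair arises from any assignment of numbers to the clusters that gives zero to the cluster of $0$. The representatives themselves give equivalent weights of magnitude at most $4m\tau$.

We also need to carry a dual from a face back to the instance. Given $q,q'$ and $\varepsilon$, sort the entries of $z=q'-q$ together with $0$. Shorten every gap longer than $\varepsilon$ to length $\varepsilon$, keeping $0$ fixed. Call the resulting vector $\tilde z$, and define
$$\mathit{blend}(q,q',\varepsilon)=q+\tilde z.$$
The entries of $\tilde z$, and their differences, have magnitude at most $m\varepsilon$.

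**Lemma 2.2.** Let $q''=\mathit{blend}(q,q',\varepsilon)$ and $0\le\varepsilon'\le\varepsilon$.

(i) Suppose a swap gains at most $\varepsilon$ at $q$. If it gains at most $-m\varepsilon$ at $q$, or at most $\varepsilon'$ at $q'$, then it gains at most $\varepsilon'$ at $q''$.

(ii) Suppose $q$ is $\varepsilon$-optimal for $I$, and $q'$ is $\varepsilon'$-optimal for $I(q,\tau)$, where $\tau\ge m\varepsilon$. Then $q''$ is a $3m\varepsilon'$-optimal dual for $I$.

**Proof.** (i) The first case is immediate. In the second, let $z$ and $\tilde z$ change the gain by $\Delta$ and $\tilde\Delta$. If $\tilde\Delta\le\Delta$ we are done. Otherwise $\Delta<0$ and a gap between the two entries was shortened. Then $\tilde\Delta\le-\varepsilon$, so the gain at $q''$ is at most zero.

(ii) If the face removes a sign constraint at $e$, then $|q_e|>\tau$, so $q''_e$ has the sign of $q_e$. Otherwise both $q_e$ and $q'_e$ obey the constraint, and $q''_e$ lies between them. Thus $q''$ is a dual.

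Take an optimum solution of $I$. By Lemma 2.1(i) it is optimum in the face. A swap that is valid in the face gains at most $\varepsilon'$ at $q'$. Any other swap gains less than $-\tau$ at $q$. By (i), the first two terms of (3) at $q''$ are each at most $m\varepsilon'$.

For $e\in B_1\oplus B_2$, the numbers $q_e,q'_e$ have magnitude at most $\varepsilon$ and do not have opposite signs. So $|z_e|\le\varepsilon$ and $q''_e=q'_e$. The third term is therefore at most $\varepsilon'$. ∎

## 3. Hungarian search and integral weights.

This section supplies two subroutines. Both rest on a network built from heavy paths, in the manner of [GX].

Let $T$ be a base of $M$. Root its trees and partition its edges into heavy paths, so that each path to a root meets $O(\log m)$ of them. Build a balanced binary tree over the edges of each heavy path. Its nodes are *segments*, and its leaves are edges of $T$.

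The *guide network* of $T$ has an arc from each nonleaf segment to each of its two halves. It also has a source node for each $e\in E$, with arcs to the maximal segments inside the path of $T$ joining the ends of $e$. Its size is $\tilde O(|E|)$.

Let $r_T(A)$ be the maximum number of node-disjoint paths from the sources of $A$ to the leaves. This is the rank function of a matroid of rank $|T|$, which we call the *guide matroid*. A network with the same purpose appears in [FSWZ, Section 4].

**Lemma 3.1.** There is an integer $\ell=O(\log^2m)$ such that every $A\subseteq E$ satisfies
$$r(A)\le r_T(A)\le |A\cap T|+\ell\,\big(r(A)-|A\cap T|\big).$$

**Proof.** By Menger's theorem, $r_T(A)$ is the least size of a node set $Z$ separating the sources of $A$ from the leaves. View each node of $Z$ as an edge, a segment being the edge that joins its ends. These edges span $A$, which proves the first inequality.

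Let $j=r(A)-|A\cap T|$. To construct a set $Z$, take the leaves in $A\cap T$, and every segment that is maximal in the path of some $e\in A$ and is not contained in $A$. We count these segments.

The edges of $A$ that join different components of $A\cap T$ touch at most $2j$ components. Choose a vertex in each. Its path to the root meets $O(\log m)$ heavy paths, each in a top portion. Call both ends of each such portion *breakpoints*. On each side of a breakpoint, mark the nearest edge of its heavy path that is outside $A$. This marks $O(j\log m)$ edges.

Consider a counted segment $S$, arising from $e\in A$ on heavy path $H$. The edges of $H-A$ on the path of $e$ are exactly those between two breakpoints. So the first and last of them are marked. Either $S=H$, or the parent of $S$ extends beyond the path of $e$. Since $S$ contains an edge outside $A$, either $S$ or its parent contains a marked edge. Hence $O(j\log^2m)$ segments are counted. ∎

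Call $(q,B_1,B_2)$ *tight* for weights $w$ if $B_1$ is $(w+q)$-maximum and $B_2$ is $(-q)$-maximum. The *mismatch* of the bases is $1_{B_1}-1_{B_2}$. The next lemma is the standard Hungarian search [Fra, GX], stated for a pair of bases.

**Lemma 3.2.** Suppose we have a tight triple with mismatch $\chi$, and some pair of bases has mismatch $\chi'$. Then a tight triple with mismatch $\chi'$ can be found in time $\tilde O(m\|\chi-\chi'\|_1)$.

**Proof.** Form an arc $e\to f$ for each swap $B_1-e+f$, and an arc $f\to e$ for each swap $B_2-e+f$. The length of an arc is minus the gain.

Let $Y$ be the set reachable from $\{\chi>\chi'\}$. Then $B_1$ has the fewest possible elements in $Y$ and $B_2$ has the most, so $\chi(Y)\le\chi'(Y)$. Unless $\chi=\chi'$, it follows that $Y$ meets $\{\chi<\chi'\}$.

Take a shortest path between the two sets, with as few arcs as possible. Add to $q$ the distances from $\{\chi>\chi'\}$, capped at the length of this path. All lengths remain nonnegative. The path now has length zero and has no zero-length shortcut. By the unique matching criterion [S, Theorem 39.13], applied in the two face matroids, executing its swaps gives a tight triple. This lowers $\|\chi-\chi'\|_1$ by two.

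To find the path, represent the arcs by the guide network of $B_2$ and the reversed guide network of $B_1$. Give each segment the least weight of its edges. The length of each swap then telescopes into nonnegative differences, and Dijkstra's algorithm takes time $\tilde O(m)$. ∎

We turn to integral weights. Define
$$\psi=1/\lceil\sqrt m\rceil,\qquad P=m^4,\qquad \Lambda=P^{\lceil\log m\rceil+1}.$$
We use three known algorithms. On graphs with $\tilde O(s)$ edges, where $\sqrt m\le s=O(m)$, each takes time $s\,m^{o(1)}$ and succeeds with high probability.

(a) Find a minimum cost flow and optimal integral potentials, for integral data of $\tilde O(1)$ bits [CKL, BNW].

(b) Round a fractional flow with integral demands and capacities to a random integral flow with the same expectation [KP].

(c) Partition a multigraph that is a disjoint union of spanning trees into spanning trees [FSWZ, Corollary 1.4].

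Algorithm (c) also handles spanning forests, since we can identify one vertex from each component. The following proof adapts the resampling method of [FSWZ].

**Lemma 3.3.** Let $|E|=O(s)$, with $s$ as above. Let $u_1,u_2$ and $l\le h$ be integral vectors of magnitude $\Lambda^{O(1)}$, and let $\gamma\in\{0,\psi,-\psi\}$. Put
$$f(q)=\rho_1(u_1+q)+\rho_2(u_2-q)+\gamma\,q(E).$$
Fix any minimizer $q^*$ of $f$ over the integral vectors in $[l,h]$. Without knowing $q^*$, in time $s\,m^{o(1)}$ we can find with high probability such a minimizer, together with bases $T_1,T_2$ that are maximum for $u_1+q^*$ and $u_2-q^*$.

**Proof.** Start with arbitrary bases $T_1,T_2$. In each iteration maximize
$$u_1\cdot x_1+u_2\cdot x_2+\sum_e\ \min_{l_e\le t\le h_e}t\,\big(x_1(e)-x_2(e)+\gamma\big),$$
where $x_i$ ranges over the base polytope of the guide matroid of $T_i$.

This is a minimum cost flow problem. The reversed network of $T_2$ delivers $x_2(e)$ to a node for $e$. That node consumes $\gamma$ and sends $x_1(e)$ into the network of $T_1$. It draws any shortage from a root at unit profit $l_e$, and returns any surplus at unit cost $h_e$. Scaling flows by $1/\psi$ makes the data integral.

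The dual of this problem minimizes, over $[l,h]$, the function $\hat f$ obtained from $f$ by using the guide matroids. So (a) gives $x_1,x_2$ and an integral minimizer $\hat q$ of $\hat f$. Lemma 3.1 implies $\hat f\ge f$.

Use (b) to round $x_i$ to a base $F_i$ of the guide matroid. By Lemma 3.1,
$$(\ell-1)|A\cap T_i|+|A\cap F_i|\le\ell\, r_i(A)\quad\text{for all }A.$$
By the matroid partition theorem, $F_i$ and $\ell-1$ copies of $T_i$ together split into $\ell$ bases. Find them by (c), and choose one uniformly as the new $T_i$. Its expected incidence vector is $(1-1/\ell)1_{T_i}+x_i/\ell$.

Consider the affine function
$$\lambda(x_1,x_2)=f(q^*)-(u_1+q^*)\cdot x_1-(u_2-q^*)\cdot x_2-\gamma\,q^*(E).$$
On pairs of bases it is a nonnegative integer. At the flow solution it is at most $f(q^*)-\hat f(\hat q)\le0$. So each iteration multiplies the expectation of $\lambda(T_1,T_2)$ by at most $1-1/\ell$.

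After $O(\ell\log\Lambda)$ iterations, $\lambda(T_1,T_2)=0$ with high probability, and the bases are as required. Then (1) and Lemma 3.1 give $\hat f(q^*)=f(q^*)$. One more flow computation yields
$$f(\hat q)\le\hat f(\hat q)\le\hat f(q^*)=f(q^*).\qquad ∎$$

For a plain instance whose matroids have equal rank, the *deficiency* is $\min|B_1-B_2|$, taken over all pairs of bases.

**Lemma 3.4.** On an instance of size at most $s$, with $s$ as above, each of the following can be done with high probability in time $s\,m^{o(1)}$.

(i) Test feasibility.

(ii) For a plain instance with equal ranks, find the deficiency $d$, bases attaining it, and a set $X$ with $D(1_X,1_X)=-d$.

(iii) For a feasible instance, *sharpen* an $\varepsilon$-optimal dual to an $\varepsilon/\Lambda^6$-optimal dual, changing each entry by at most $m\varepsilon$.

**Proof.** We apply Lemma 3.3 with $\gamma=0$.

(i) Use zero weights, $l=-1_{U^-}$ and $h=1_{U^+}$. By (2) the minimum is zero exactly when a solution exists.

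(ii) Zero weights with $l=0$ and $h=1$ give $d$ and $X$. To get the bases, let the entries of $u_1,u_2$ be random multiples of $2m+1$ from a polynomial range. Let $l=0$, and let $h$ be a constant multiple of $2m+1$ exceeding $\|u_1\|_1+\|u_2\|_1$.

Every maximizer in (2) now attains the deficiency. By the isolation lemma [MVV], the maximizer $B_1,B_2$ is unique with high probability. It remains a maximizer when $1_{B_i}$ is subtracted from $u_i$. Let $q^*$ be an integral minimizer for these lowered weights. By complementary slackness $q^*$ is also a minimizer for the original weights, and $B_1,B_2$ are the unique maximum bases for $u_1+q^*$ and $u_2-q^*$. So Lemma 3.3 returns them.

(iii) Pass to $I(q,m\varepsilon)$ and to equivalent weights of magnitude at most $4m^2\varepsilon$. Round these to multiples of $\mu=\varepsilon/(6m^2\Lambda^6)$ by binary search. In units of $\mu$ they are integers of magnitude $\Lambda^{O(1)}$.

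Lemma 2.2(ii), applied to the zero dual with a large threshold, shows that the rounded problem has an optimal dual of magnitude $\Lambda^{O(1)}$. Hence Lemma 3.3 finds an optimal dual. It is $2m\mu$-optimal for the unrounded weights. Convert it to a dual for $u$ and blend. ∎

## 4. The recursion.

This section presents the procedure that passes over many scales at once. Section 4.1 constructs the small relaxations. Section 4.2 gives the procedure and its time bound. Section 4.3 proves a lemma on potentials that Section 4.2 assumes. Until Theorem 5.1 we suppose that all calls to the randomized subroutines succeed.

### 4.1. Reduced instances.

Call an instance *$\psi$-feasible* if $D(z,z)\ge-\psi\|z\|_1$ for every dual $z$. Feasible instances are $\psi$-feasible by (3). By convexity, a face $I[a,b]$ is $\psi$-feasible if and only if
$$D(a+z,b+z)\ge D(a,b)-\psi\|z\|_1\quad\text{whenever $b+z$ is a dual of $I$.} \tag{4}$$

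Let $\bar I$ be the plain instance with the same matroids as $I$. Call $I$ *faithful* if, for each dual pair $a,b$ of $I$, the face $\bar I[a,b]$ is $\psi$-feasible whenever $I[a,b]$ is. Plain instances are faithful. Faces of faithful instances are faithful, because
$$I[a,b][a',b']=I[\omega a+a',\,\omega b+b']$$
for all large $\omega$.

Let $J$ be a feasible instance, and let $K'$ be a subset of its terminals. Choose

- $W^+$ to minimize $D(1_X,1_X)+\psi|X|$ over $K'\subseteq X\subseteq U^+$;
- $W^-$ to minimize $D(-1_X,-1_X)+\psi|X|$ over $K'\subseteq X\subseteq U^-$.

Lemma 3.3 finds both sets, using $\gamma=\psi$ and $\gamma=-\psi$. The *reduced instance* $J'$ has the matroids of $J$, the sets $W^+,W^-$, and the terminals $K'$.

**Lemma 4.1.** $J'$ is feasible and has size at most $4|K'|/\psi$. If $J$ is faithful, so is $J'$.

**Proof.** Every solution of $J$ is a solution of $J'$. Feasibility of $J$ gives $D(1_{W^+},1_{W^+})\ge0$. Comparison with $X=K'$ then gives $\psi|W^+|\le2|K'|$. The same holds for $W^-$.

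For faithfulness, define the submodular functions
$$g^+(A,B)=D(1_A,1_B)=r_1(A)+r_2(E-B)-r_2(E),$$
$$g^-(A,B)=D(-1_A,-1_B)=r_1(E-A)-r_1(E)+r_2(B).$$
The greedy algorithm gives
$$D(a,b)=\int_0^\infty \Big(g^+(\{a>t\},\{b>t\})+g^-(\{a<-t\},\{b<-t\})\Big)\,dt.$$

Write $W=W^+$, and let $A,B\subseteq U^+$ agree outside $K'$. Then $X=A\cup W=B\cup W$ is a candidate in the definition of $W$. Therefore
$$g^+(A\cap W,B\cap W)\le g^+(A,B)+g^+(W,W)-g^+(X,X)\le g^+(A,B)+\psi|B-W|.$$
The analogous inequality holds for $g^-$ and $W^-$.

Now let $J'[a,b]$ be $\psi$-feasible, and let $b+z$ be a dual of $J$. In both $a+z$ and $b+z$, set to zero the positive entries outside $W^+$ and the negative entries outside $W^-$. The result is a dual pair $a+z',b+z'$ of $J'$. Integrating the two inequalities, and then applying (4) to $J'$, gives
$$D(a+z,b+z)\ge D(a+z',b+z')-\psi\|z-z'\|_1\ge D(a,b)-\psi\|z'\|_1-\psi\|z-z'\|_1.$$
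Each $z'_e$ lies between $0$ and $z_e$, so the two norms sum to $\|z\|_1$. Thus $J[a,b]$ is $\psi$-feasible by (4). Faithfulness of $J$ completes the proof. ∎

### 4.2. The procedure: high-level.

Consider a directed multigraph whose edges have real labels $u$. A *potential* $\pi$ assigns a number to each node. The *residual* of an edge $e$ from $v$ to $v'$ is $u_e-\pi(v')+\pi(v)$. We need a potential that leaves few large residuals.

**Lemma 4.2.** There is $\Gamma=(\log m)^{O(\sqrt{\log m})}$ with the following property. Given $k\le m$ labelled edges and an integer $k'\ge0$, we can compute a potential $\pi$ in time $k\,m^{o(1)}$. With high probability it satisfies, for every $\eta\ge0$: if some potential leaves at most $k'/\Gamma$ residuals of magnitude above $\eta$, then $\pi$ leaves at most $k'$ residuals of magnitude above $\Lambda\eta$.

Let $L=\lceil(\log m)^{1/4}\rceil$ and $\beta=m^{1/L}$. Put
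$$k_0=m,\qquad k_1=\lceil\sqrt m\rceil,\qquad k_{i+1}=\lfloor k_i/\beta\rfloor\quad(i\ge1).$$
Thus $k_{L+1}=0$.

A call $\mathit{refine}(I,u,\theta)$ at level $i$ receives a feasible, faithful instance with at most $k_i$ terminals. It either returns a $\theta$-optimal dual or *aborts*. An abort ends all pending calls. At level $0$ the instance is plain and $\theta=0$. At other levels $\theta>0$.

The call maintains an $\varepsilon$-optimal dual $q$. Initially $q=0$ and $\varepsilon=\|u\|_1$. (At level $0$, take $\varepsilon=1$ if $u=0$.) While $\varepsilon>\theta$ it executes the following *round*.

*Face Step.* Form $J=I(q,\Lambda^2\varepsilon)$.

*Fit Step.* Form the *terminal graph*. Its nodes are the clusters defining $J$. Each terminal $e$ is an edge, labelled $u_e$, from the cluster of $q_e$ to the cluster of $u_e+q_e$. At level $0$ use finer nodes: $e$ goes from its block in the second matroid of $J$ to its block in the first.

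Apply Lemma 4.2 with $k'=k_{i+1}$. At levels other than $0$, shift the potential so that it vanishes on the cluster of $0$. The residuals are weights $u'=u-a+b$, equivalent to $u$ in $J$.

Let $K'$ consist of the $k'$ terminals with largest $|u'_e|$, or of all terminals if there are fewer. Let $\hat u$ equal $u'$ on $K'$ and zero elsewhere. Set
$$\delta=\max(\theta,\|u'-\hat u\|_\infty).$$

*Recursion Step.* Form the reduced instance $J'$ for $K'$, and compute $q'=\mathit{refine}(J',\hat u,\delta)$ at level $i+1$.

*Test Step.* Abort if $J(q',\Lambda\delta)$, formed with the weights $\hat u$, is infeasible.

*Update Step.* If $\Lambda^2\delta\le\varepsilon$, replace $q$ by $\mathit{blend}(q,q'+b,\varepsilon)$ and then replace $\varepsilon$ by $\Lambda^2\delta$. In either case, sharpen $q$ and divide $\varepsilon$ by $\Lambda^6$.

There is one exception, when the Fit Step gives $\delta=0$. This can happen only at level $0$, and it means that $u'$ has at most $k_1$ nonzero entries. The call then *finishes* as follows.

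Find a common base $B$ of $J$. Changing one weight changes the greedy base by at most one swap. So, breaking ties in favor of $B$, we get a tight triple $(0,B_1,B)$ for $u'$ with $|B_1-B|\le k_1$. Lemma 3.2 solves $J$ in time $\tilde O(m^{3/2})$. Lemma 2.2(ii), with $\varepsilon'=0$, then gives an optimal dual for $I$. The call returns this dual and the optimum base.

We check that a round preserves the invariant. The face $J$ is feasible by Lemma 2.1(i), and it is faithful. So Lemma 4.1 justifies the recursive call. If the test is passed, Lemma 2.1(ii) shows that $q'$ is $8m^2\Lambda\delta$-optimal for $J$ with weights $\hat u$. It is therefore $9m^2\Lambda\delta$-optimal with weights $u'$. By Lemma 2.2(ii), the blended dual is $\Lambda^2\delta$-optimal for $I$.

To measure progress, let $\Phi$ be the sum of $\deg(v)\log\deg(v)$ over the nodes of the terminal graph. With $k$ terminals, $0\le\Phi\le2k\log(2k)$.

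**Lemma 4.3.**

(i) Between consecutive rounds of a call at level $i$, $\Phi$ decreases by at least $(k_{i+1}+1)/(2\Gamma)$.

(ii) A round at level $0$ that does not finish takes time $m^{1+o(1)}$, including all recursive calls.

**Proof.** (i) The Update Step moves each entry of $q$ by at most $2m\varepsilon$. The new accuracy satisfies
$$\varepsilon_{\rm new}\le\min(\varepsilon/\Lambda^6,\ \delta/\Lambda^4).$$
By Lemma 2.1(iii), the new terminal graph arises from the old one by splitting nodes. Since another round occurs, $\delta>\theta$. Hence $\delta$ is the $(k'+1)$st largest residual magnitude from the Fit Step.

The representatives of the new clusters give a potential on the new graph. Its residuals have magnitude at most
$$\eta=4m\Lambda^2\varepsilon_{\rm new}<\delta/\Lambda.$$
Give each old node the potential of its piece of largest degree. Call an end of an edge *moved* if it lies in a different piece. Only edges with a moved end can now have residual magnitude above $\eta$. By Lemma 4.2, more than $k'/\Gamma$ ends are moved. This number is an integer, so it is at least $(k'+1)/(2\Gamma)$.

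The degree of the node containing a moved end has been at least halved. So each moved end lowers $\Phi$ by at least one.

(ii) By (i), a call at level $i\ge1$ has at most $\beta R$ rounds, for some $R=O(\Gamma\log m)$. One round at level $0$ thus generates at most $(\beta R)^i$ rounds at level $i$. A call without terminals has no rounds.

By Lemma 4.1, an instance at level $i$ has size at most $4k_i/\psi=O(m/\beta^{i-1})$. Apart from its recursive call, a round takes time $m^{o(1)}$ times this bound. The total is at most $L\beta R^Lm^{1+o(1)}$. Finally $\beta=m^{o(1)}$ and
$$\log R^L=O\big((\log m)^{3/4}\log\log m\big).\qquad ∎$$

### 4.3. Fitting potentials.

This section proves Lemma 4.2. The forests below are essentially the $j$-trees of [Ma].

We allow edges to have positive capacities $c$, initially all one. Let $\alpha=\log^3m$ and $\zeta=2^{\lceil\sqrt{\log m}\rceil}$. For a spanning forest $T$, the *load* of $f\in T$ is the total capacity of the edges whose path in $T$ contains $f$. Its *congestion* is its load divided by $c_f$.

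A spanning forest of average stretch $O(\log m\log\log m)$ can be found in nearly linear time [AN]. Given positive numbers $p_e$, apply this result with lengths $p_e/c_e$, replicating $e$ a total of $\lceil kp_e/\sum p\rceil$ times. Summing over paths shows that the forest satisfies
$$\sum_{f\in T}p_f\,\mathrm{congestion}(f)\le\alpha\sum_ep_e. \tag{5}$$

We construct $\zeta$ rooted forests. Start with $y_e=1$ for every edge. In each iteration find $T$ satisfying (5) for $p_e=y_e+\frac1k\sum y$. At most $2\alpha k/\zeta$ edges have congestion above $\zeta$.

Call the ends of these edges *portals*, and add as portals the branch vertices of the subtrees connecting them. These subtrees split into paths between portals. Delete an edge of least load from each such path. The remaining forest $F$ has no edge of congestion above $\zeta$. Root each component at its portal, or arbitrarily if it has none. For each $f\in F$, multiply $y_f$ by $1+\mathrm{congestion}(f)/\zeta$.

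By (5), one iteration multiplies $\sum y$ by at most $1+2\alpha/\zeta$. So at the end every $y_f\le ke^{2\alpha}$. Since $1+x\ge2^x$ on $[0,1]$, each edge has average congestion at most $4\alpha$ over the forests, counting zero when it is absent.

For $f\in F$, let $S_f$ be the set of vertices below $f$. The edges of $T$ leaving $S_f$ are $f$ and at most one deleted edge. The latter lies on the same portal path as $f$, so its load is no larger. Hence the cut around $S_f$ has capacity at most twice the load of $f$.

The fitting algorithm is as follows.

1. Choose one of the forests $F$ uniformly. Find a potential $\pi_0$ with zero residuals on $F$.
2. Contract the components of $F$, and label the remaining edges by their residuals. Apart from nodes incident only to loops, the resulting graph $C$ has $O(\alpha k/\zeta)$ nodes.
3. Sample a cut sparsifier $C'$ of $C$, with sampling probabilities that are powers of two [BK]. Each nonloop edge keeps its capacity in expectation. With high probability, $C'$ preserves all cuts within a factor of two and has $O(\alpha k\log m/\zeta)\le k/\sqrt\zeta$ edges.
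4. Recursively find a potential $\pi_1$ for $C'$, and return $\pi_0+\pi_1$. A graph without edges gets the zero potential.

The depth is $O(\sqrt{\log m})$ and the time is $k\,m^{o(1)}$.

**Proof of Lemma 4.2.** Fix a potential $\pi^*$. Call an edge *bad* if its residual under $\pi^*$ has magnitude above $\eta$, and let the bad edges have total capacity $j$. We prove the following by induction on a bound $t$ for the depth. With probability at least $1-3t/\log m$, the edges whose output residual has magnitude above $m^{3t}\eta$ have total capacity at most $(\log m)^{6t}j$.

Call an edge *spoiled* if it is bad, or if it leaves $S_f$ for some bad $f\in F$. The expected spoiled capacity is at most $9\alpha j$.

Give each node of $C$ the value of $\pi^*-\pi_0$ at its root, and call this potential $\pi'$. The residual of an edge under $\pi'$ differs from its residual under $\pi^*$ by the difference of two sums. These are the signed sums of $\pi^*$-residuals along the paths from its ends to their roots. For an unspoiled edge, the same bad edges occur on both paths, and they cancel. So its residual under $\pi'$ has magnitude at most $\eta_1=(2m+1)\eta$.

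By Markov's inequality the spoiled capacity is $j_1\le9\alpha j\log m$, and the spoiled capacity in $C'$ is $j_2\le j_1\log m$. The probability that either bound or the sparsifier fails is at most $3/\log m$. By induction, $\pi_1$ has residual magnitude at most $m^{3(t-1)}\eta_1$ on $C'$, except on edges of total capacity $j_3\le(\log m)^{6(t-1)}j_2$.

Delete the spoiled and the exceptional edges from $C'$, and consider the components that remain. Within a component, $\pi_1-\pi'$ varies by at most $2m\cdot m^{3(t-1)}\eta_1$. So an unspoiled edge of $C$ inside a component has output residual of magnitude at most $m^{3t}\eta$. Since cuts are preserved, the edges of $C$ between components have capacity at most $2(j_2+j_3)$. The induction follows from
$$j_1+2(j_2+j_3)\le(\log m)^{6t}j.$$

Let $\Gamma=(\log m)^{6t}$ for the full depth bound $t$, and note that $m^{3t}\le\Lambda$. Choose $\pi^*$ to minimize $\eta$ subject to having at most $k'/\Gamma$ bad edges. One run succeeds for this choice with probability at least $1/2$. Make $O(\log m)$ runs, and keep the one whose $(k'+1)$st largest residual magnitude is least. ∎

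## 5. Intersection with real weights.

This section shows how to profit from an abort, and then derives the time bound.

The *components* of a plain instance are the minimal nonempty sets that are separators of both matroids. Let $\Psi$ be the sum of $|C|\log|C|$ over all components $C$. Then $0\le\Psi\le m\log m$. Passing to a face or a minor does not increase $\Psi$.

We first describe the *Split Step*. It receives a feasible plain instance $I$ with weights $w$. It also receives vectors $u,q$ and a number $\varepsilon>0$ such that
$$\|w-u\|_\infty\le m\varepsilon\quad\text{and}\quad I(q,\varepsilon)\text{ is $\psi$-feasible.} \tag{6}$$
All faces $I(q,\cdot)$ in this step are formed with $u$. Let $d(\tau)$ be the deficiency of $I(q,\tau)$, which is nonincreasing in $\tau$ by Lemma 2.1(iii). Choose thresholds $\tau,\tau'$ as follows.

- If $d(\Lambda\varepsilon)=0$, take $\tau=\Lambda\varepsilon$ and $\tau'=\Lambda^2\varepsilon$.
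- Otherwise take consecutive terms $\tau,\tau'$ of $\varepsilon,P\varepsilon,\dots,\Lambda\varepsilon$ with $d(\tau)\le2d(\tau')$. They exist because all these deficiencies lie between $1$ and $m$.

Put $F=I(q,\tau')$ and $d=d(\tau')$. In both cases $\tau'\ge P\tau$ and $d(\tau)\le2d$.

By Lemma 3.4(ii), find bases $B_1,B_2$ of $I(q,\tau)$ and bases $A_1,A_2$ of $F$ that attain the two deficiencies. Also find $X$ with $D(1_X,1_X)=-d$ in $F$, taking $X=\emptyset$ if $d=0$. We have
$$-d\le|A_1\cap X|-|A_2\cap X|\le D(1_X,1_X)=-d,$$
so $A_1,A_2$ are bases of $F[1_X,1_X]$.

Remove the elements of $A_1\oplus A_2$ from this face. In matroid $i$, contract those in $A_i$ and delete the others. The output is the resulting plain instance $I'$. It is feasible, since $A_1\cap A_2$ is a common base. If $d=0$, then $I'=I(q,\Lambda^2\varepsilon)$. The step takes time $m^{1+o(1)}$.

**Lemma 5.1.**

(i) $\Psi(I')\le\Psi(I)-d/\psi$.

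(ii) For the weights $w$, an optimum base and optimal dual of $I'$ can be converted into ones for $I$ in time $\tilde O((d+1)m)$.

**Proof.** (i) Every base of $I(q,\varepsilon)$ is a base of $F$, so $F$ is $\psi$-feasible. Since $I$ is feasible, each of its components $C$ has equal rank in the two matroids. Adding a multiple of $1_C$ to $z$ therefore leaves $D(z,z)$ unchanged in $F$.

Start with $z=1_X$, and subtract $1_C$ for each $C$ that has most of its elements in $X$. Applying $\psi$-feasibility to the result gives
$$d\le\psi\sum_C\min(|C\cap X|,|C-X|).$$
No component of $I'$ meets both $X$ and its complement. So $\Psi$ decreases by at least the sum on the right.

(ii) Extend the dual of $I'$ by a large positive value on $A_1-A_2$ and a large negative value on $A_2-A_1$. Then add a still larger value on $X$. Restore the contracted elements to the two copies of the optimum base. This gives a tight triple in $F$ with the mismatch of $A_1,A_2$.

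Let $\chi$ be the mismatch of $B_1,B_2$. These are also bases of $F$. So Lemma 3.2 gives, in time $\tilde O(dm)$, a tight triple $(q',C_1,C_2)$ in $F$ with mismatch $\chi$. Tightness implies $w(C_1)\ge w(B_1)$.

We carry this triple to $I$. The bases $B_1,B_2$ are maximum for vectors whose entries are within $3m\tau$ of $w+q$ and within $2m\tau$ of $-q$. So for these bases the first two terms of (3), with weights $w$, total at most $\sigma=5m^2\tau$. That total equals $D_w(q)-w(B_1)-q\cdot\chi$. It is therefore no larger for $C_1,C_2$. Thus every swap of $C_1$ or $C_2$ in $I$ gains at most $\sigma$ at $q$.

A swap that is valid in $F$ has nonpositive gain at $q'$. Any other swap gains less than $-\tau'+2m\varepsilon\le-m\sigma$ at $q$. By Lemma 2.2(i), the triple
$$\big(\mathit{blend}(q,q',\sigma),\,C_1,\,C_2\big)$$
is tight in $I$. A second use of Lemma 3.2 reduces its mismatch to zero in time $\tilde O(dm)$. ∎

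Now suppose $\mathit{refine}(I,w,0)$ aborts, because a test fails at level $j-1$. For $i<j$, let $(I_i,u_i,q_i,\varepsilon_i)$ be the current data of the pending call at level $i$. Let $(I_j,u_j,q_j,\varepsilon_j)$ be the data $(J',\hat u,q',\delta)$ of the failed test. These *records* have four properties.

1. The face $\bar I_i(q_i,\varepsilon_i)$ is $\psi$-feasible. Indeed $q_i$ is $\varepsilon_i$-optimal for $I_i$, so Lemma 2.1(i) and faithfulness apply.
2. For $i<j$ we have $\bar I_{i+1}=\bar I_i(q_i,\Lambda^2\varepsilon_i)$.
3. Some weights $w_i$, equivalent to $w$ in $\bar I_i$, satisfy $\|w_i-u_i\|_\infty\le m\varepsilon_i$. To obtain them, apply to $w$ the potentials of the current Fit Steps at levels $0,\dots,i-1$. Each of these steps discards entries of magnitude at most its $\delta$. The numbers $\delta$ are nondecreasing with the level and are at most $\varepsilon_i$.
4. The face $\bar I_j(q_j,\Lambda\varepsilon_j)$ is infeasible, since a common base would have passed the test.

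The complete algorithm starts by calling $\mathit{refine}(I,w,0)$. If the call aborts, it applies the Split Step to the records $0,1,\dots$ in turn, using instance $\bar I_i$ and weights $w_i$. Properties 1 and 3 give (6). While $d=0$, property 2 shows that the output is the next instance $\bar I_{i+1}$, which is therefore feasible. By property 4 some record gives $d\ge1$. At the first such record, the algorithm starts again on the output $I'$.

When a call finishes, the algorithm undoes all Split Steps in reverse order, by Lemma 5.1(ii). Along the way it converts the dual between equivalent weights as in Section 2.

**Theorem 5.1.** For two graphic matroids on $m$ elements with arbitrary real weights, a maximum weight common base can be found, or shown not to exist, in expected time $m^{3/2+o(1)}$ with unit-cost arithmetic. The same bound holds for a maximum weight common independent set, and for a heaviest common independent set of maximum cardinality. The algorithm is randomized and strongly polynomial, and its output is always correct.

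**Proof.** Test for a common base with the cardinality algorithm of [GX], in time $\tilde O(m^{3/2})$. If one exists, run the algorithm above. When its subroutines succeed, we have shown that it returns an optimum base and an optimal dual.

By Lemma 5.1(i), the numbers $d$ over all Split Steps sum to at most $\psi m\log m=O(\sqrt m\log m)$. Each abort contributes at least one, so this also bounds the number of aborts. An abort causes at most $L+2$ Split Steps. Hence performing and undoing all Split Steps takes time $m^{3/2+o(1)}$.

Next consider the rounds at level $0$. Their terminal graphs have blocks as nodes. Record $0$ of an abort always gives $d=0$, by Lemma 2.1(i). So the next instance is obtained from the current face $J$ by taking faces and minors. It follows that $\Phi$ at level $0$ does not increase across a restart.

By Lemma 4.3(i), there are $O(\Gamma m\log m/k_1)$ rounds at level $0$ that neither abort nor finish. Together with the aborts this makes $m^{1/2+o(1)}$ rounds. Each takes time $m^{1+o(1)}$ by Lemma 4.3(ii). The finishing round takes time $m^{3/2+o(1)}$.

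The randomized subroutines are called polynomially often, so all of them succeed with high probability. Two greedy computations check that the final common base and dual form a tight triple, which certifies optimality. Restart the whole algorithm if it fails this check or exceeds its time bound. This gives a correct output in the stated expected time.

Every number derived from the weights is a rational affine combination of them. Each operation lengthens the coefficients, written over a common denominator, by $\tilde O(1)$ bits. So for rational input all numbers have polynomial length.

It remains to treat independent sets. Let the graphs be $G_1,G_2$. Let $E'$ be a copy of $E$ with the same weights. Let $S_i$ be a parallel copy of a spanning forest of $G_i$, with weight zero. On $E\cup E'\cup S_1\cup S_2$, form the graphic matroids of the two disjoint unions
$$\big(G_1(E)+S_1\big)\sqcup\big(G_2(E')+S_2\big),\qquad \big(G_2(E)+S_2\big)\sqcup\big(G_1(E')+S_1\big).$$
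A common base meets each of $E$ and $E'$ in a common independent set. Conversely, two copies of any common independent set extend to a common base. So an optimum base yields a maximum weight common independent set. For maximum cardinality, first add $2\|w\|_1+1$ to every weight. ∎

## References.

[AN] I. Abraham and O. Neiman, "Using petal-decompositions to build a low stretch spanning tree", *SIAM J. Comput., 48*, 2019.

[BK] A.A. Benczúr and D.R. Karger, "Randomized approximation schemes for cuts and flows in capacitated graphs", *SIAM J. Comput., 44*, 2015.

[BMNT] J. Blikstad, S. Mukhopadhyay, D. Nanongkai and T.-W. Tu, "Fast algorithms via dynamic-oracle matroids", *Proc. STOC*, 2023.

[BNW] A. Bernstein, D. Nanongkai and C. Wulff-Nilsen, "Negative-weight single-source shortest paths in near-linear time", *Proc. FOCS*, 2022.

[CKL] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time", *Proc. FOCS*, 2022.

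[EG] J. Edmonds and R. Giles, "A min-max relation for submodular functions on graphs", *Ann. Discrete Math., 1*, 1977.

[EN] A. Ene and H.L. Nguyen, "A faster scaling algorithm for maximum weight matroid intersection", arXiv:2611.15822, 2026.

[Ep] D. Eppstein, "Offline algorithms for dynamic minimum spanning tree problems", *J. Algorithms, 17*, 1994.

[Fra] A. Frank, "A weighted matroid intersection algorithm", *J. Algorithms, 2*, 1981.

[FSWZ] H. Fleischmann, T. Saranurak, B. Wang and Z. Zhou, "Exact (min-cost) arborescence packing and tree packing in almost-linear time", arXiv:2612.22926, 2026.

[GX] H.N. Gabow and Y. Xu, "Efficient algorithms for independent assignment on graphic matroids", Technical Rept. CU-CS-468-90, Univ. Colorado, Boulder, 1990.

[HLLZ] I.M. Hair, G.Z. Li, J. Li and J. Zhang, "Bellman-Ford in almost-linear time", arXiv:2607.19346, 2026.

[KP] D. Kang and J. Payor, "Flow rounding", arXiv:1507.08139, 2015.

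[Ma] A. Mądry, "Fast approximation algorithms for cut-based problems in undirected graphs", *Proc. FOCS*, 2010.

[MVV] K. Mulmuley, U.V. Vazirani and V.V. Vazirani, "Matching is as easy as matrix inversion", *Combinatorica, 7*, 1987.

[O] J.B. Orlin, "Max flows in $O(nm)$ time, or better", *Proc. STOC*, 2013.

[R] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks", *Proc. STOC*, 2008.

[S] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[SW] T. Saranurak and D. Wang, "Expander decomposition and pruning: faster, stronger, and simpler", *Proc. SODA*, 2019.

[T] É. Tardos, "A strongly polynomial minimum cost circulation algorithm", *Combinatorica, 5*, 1985.

[Tu] T.-W. Tu, "Subquadratic weighted matroid intersection under rank oracles", arXiv:2212.00508, 2022.

[Z] Z. Zhou, "Minimum-cost $k$-arborescence packing in $\tilde O(km+k^4n)$ time", arXiv:2611.08256, 2026.
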